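\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{float,algorithm,algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{property}{Property}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}{Claim}[section]
\newtheorem{observation}{Observation}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\len}{\operatorname{len}}
\newcommand{\Rad}{\operatorname{Rad}}
\newcommand{\tent}{\operatorname{tent}}
\newcommand{\Wn}[1]{\|#1\|_W}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}

\begin{document}
\title{Subexponential Parameterized Approximation for Exactly Fair $k$-Median\\ in Fixed Dimension with Arbitrarily Many Disjoint Groups}
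\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A clustering of colored points is exactly fair if each color has the same share in every cluster as in the whole input. Separator algorithms for fair clustering record how many points of each color cross a separator. The number of colors therefore multiplies the exponent of their running time.

We remove this dependence for exactly fair $k$-median with disjoint colors and continuous centers in $\R^d$. For fixed $d$ and $\varepsilon$, we give a randomized $(1+\varepsilon)$-approximation that runs in time $2^{k^{o(1)}}n^{\Oh(1)}$ for any number of colors. It opens at most $k$ centers and has no fairness violation. To our knowledge, all earlier approximation schemes for an unbounded number of colors take time at least exponential in $k$.

The main ingredient is a sampling theorem for $1$-Wasserstein barycenters. For distributions on any $N$ points of $\R^d$, a random sample of $N^{o(1)}$ of them suffices to find a $(1+\varepsilon)$-approximate barycenter on these points, under any constraint on the barycenter. The proof approximates a transport cost by $\Oh(\sqrt{\log N})$ steps of accelerated gradient descent and controls each step through the localization of electrical flows.
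\end{abstract}

\section{Introduction}
The $k$-median problem asks for $k$ centers and an assignment of $n$ points to them that minimizes the sum of the assignment distances. When the points stand for people, one may also want every cluster to represent the population. Chierichetti et al.~\cite{CKLV} formalized this for two groups, or colors. Bercea et al.~\cite{Bercea} and Bera et al.~\cite{Bera} allowed $c$ colors, with the share of color $i$ in each cluster confined to an interval $[\alpha_i,\beta_i]$. The strictest case, in which this interval contains only the share of color $i$ in the input, is called exact fairness. The number $c$ need not be small, since the groups may be all combinations of several attributes.

B\"ohm et al.~\cite{Bohm} gave constant-factor approximations for any number of colors of equal size. They showed that the problem is APX-hard in general metrics with three colors, and gave a Euclidean $(1+\varepsilon)$-approximation in time $n^{\mathrm{poly}(k/\varepsilon)}$. For general intervals, Bandyapadhyay et al.~\cite{BFS} obtained the running time $2^{\widetilde{\Oh}(k/\varepsilon^{\Oh(1)})}(kc)^{\Oh(kc)}n^{\Oh(1)}$. Bhore et al.~\cite{BGI} gave parameterized schemes for many other metrics, with an exponent that is again at least $kc$. The portal method of Arora et al.~\cite{ARR} leads to quasi-polynomial schemes for capacitated $k$-median \cite{CA} and for fair $k$-median with a fixed number of colors \cite{WFW}. Exact fairness is also closely tied to Wasserstein barycenters with $k$ atoms. Cheng et al.~\cite{CMSD} treat the two together for the $k$-means objective and obtain a $(3+\varepsilon)$-approximation with fractional assignments in fixed dimension.

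Our starting point is the work of Kar, Roy, and Sahu~\cite{KRS} on fair Euclidean $k$-center. They recurse on sphere separators and store rounded color counts for the clusters that cross them. For fixed accuracy and dimension, this takes time $2^{\widetilde{\Oh}(c\,k^{1-1/d})}n^{\Oh(1)}$. The fairness bounds are relaxed by a multiplicative factor, and they ask whether this can be avoided. Their bound also stops being subexponential once $c$ reaches $k^{1/d}$. The portal method has the same weakness: however small the separator is, every color crosses it in its own way. This raises the question of whether geometry gives any subexponential scheme when the number of colors is unrestricted.

\subsection{Our Contributions}
We answer this question for the median objective under exact fairness.

\begin{theorem}\label{thm:main}
Fix $d\ge1$ and $0<\varepsilon\le1$. Given an integer $k$ and $n$ points in $\R^d$ partitioned into any number of colors, a randomized algorithm returns an exactly fair clustering with at most $k$ centers in $\R^d$. With probability at least $4/5$, its $k$-median cost is at most $1+\varepsilon$ times that of the best such clustering. In the real-arithmetic model, the running time is $2^{k^{o(1)}}n^{\Oh(1)}$. For $k\ge4$, the term $k^{o(1)}$ is $2^{\Oh_{d,\varepsilon}(\sqrt{\log k}\,\log\log k)}$.
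\end{theorem}

In particular, this problem is not APX-hard unless NP has randomized algorithms running in time $2^{n^{o(1)}}$. The theorem does not cover the $k$-center and $k$-means objectives, overlapping colors, or general intervals $[\alpha_i,\beta_i]$.

After preprocessing, the algorithm chooses the centers and the cluster sizes by looking at very few colors. The next theorem justifies this. Here $W$ is the $1$-Wasserstein distance.

\begin{theorem}\label{thm:sample}
Fix $d\ge1$ and $0<\varepsilon\le1$. For every $N\ge4$ there is an integer
$s=2^{\Oh_{d,\varepsilon}(\sqrt{\log N}\,\log\log N)}$
with the following property. Let $\mu_1,\dots,\mu_c$ and $\nu^*$ be probability measures on a set $X\subseteq\R^d$ of $N$ points. Draw $i_1,\dots,i_s$ independently from a distribution $\lambda$ on $\{1,\dots,c\}$, and put
\[
\Phi(\nu)=\sum_{i=1}^c\lambda_iW(\mu_i,\nu),\qquad
\widehat\Phi(\nu)=\frac1s\sum_{l=1}^sW(\mu_{i_l},\nu).
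\]
With probability at least $9/10$, every probability measure $\nu$ on $X$ satisfies
\[
\Bigl|\bigl(\widehat\Phi(\nu)-\widehat\Phi(\nu^*)\bigr)-\bigl(\Phi(\nu)-\Phi(\nu^*)\bigr)\Bigr|
\le\varepsilon\bigl(\Phi(\nu)+\Phi(\nu^*)\bigr).
\]
\end{theorem}

The error is relative, and $s$ does not depend on $c$ or on the spread of $X$. If $\nu^*$ minimizes $\Phi$ over some family of measures and $\varepsilon\le1/2$, then every minimizer of $\widehat\Phi$ over that family is a $(1+4\varepsilon)$-approximation. A union bound over all solutions with $k$ centers would need a sample of size at least about $k$, which gives no subexponential algorithm.

\medskip
\noindent\textbf{Organization of the Paper.} Section~\ref{sec:pre} contains the definitions and the known tools. Section~\ref{sec:over} outlines the argument, and Section~\ref{sec:algo} gives the algorithm. Section~\ref{sec:correct} proves Theorem~\ref{thm:sample} and the approximation guarantee. Section~\ref{sec:time} bounds the running time, and Section~\ref{sec:conc} lists open questions.

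\section{Preliminaries}\label{sec:pre}
Logarithms have base two, and $B(x,\rho)$ is a closed Euclidean ball. Constants in $\Oh(\cdot)$ may depend on $d$, and any other dependence is shown by a subscript. The input is a multiset $P\subseteq\R^d$ of $n\ge2$ points, partitioned into colors $P_1,\dots,P_c$ of sizes $n_i\ge1$.

\begin{definition}[Exactly Fair Euclidean $k$-Median]
Find a set of at most $k$ centers in $\R^d$ and an assignment $\phi$ of $P$ to them such that every nonempty cluster $C$ has $|C\cap P_i|/|C|=n_i/n$ for all $i$. The goal is to minimize $\sum_{p\in P}\|p-\phi(p)\|_2$. We denote the minimum by $\OPT$.
\end{definition}

\noindent\textbf{Transport.} All signed measures are finite and have bounded support. We write $\delta_x$ for the unit mass at $x$ and $\|b\|_1$ for total variation. A signed measure $b$ is \emph{balanced} if its total mass is zero. Its transport norm is then
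\[
\Wn b=\sup\Bigl\{\int\varphi\,db:\ \varphi\text{ is $1$-Lipschitz}\Bigr\},
\]
and $W(\mu,\nu)=\Wn{\mu-\nu}$.

A \emph{flow} $J$ is a finite collection of directed segments $x_e\to y_e$ with weights $m_e>0$. Its boundary is $\partial J=\sum_em_e(\delta_{y_e}-\delta_{x_e})$, and $\len_J(S)$ is the weighted length of its segments inside a set $S$. By linear programming duality, a finitely supported balanced $b$ is the boundary of a flow of total length $\Wn b$ whose segments join points of its support. We call such a flow \emph{optimal}.

Let $\mu_i$ be uniform on $P_i$, let $\lambda_i=n_i/n$, and define $\Phi$ as in Theorem~\ref{thm:sample}. Put $g=\gcd(n_1,\dots,n_c)$. A probability measure is \emph{admissible} if it consists of at most $k$ atoms whose masses are multiples of $1/g$.

\begin{observation}\label{obs:bary}
Every exactly fair clustering gives an admissible $\nu$ on its centers such that $n\Phi(\nu)$ is at most its cost. From an admissible $\nu$, one can compute in polynomial time an exactly fair clustering of cost $n\Phi(\nu)$.
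\end{observation}
\begin{proof}
The entries of $(n_i/g)_i$ have no common divisor. So the color counts of a fair cluster are $t$ times this vector for an integer $t$, and we give its center mass $t/g$. Conversely, given $\nu$, assign $n_i\nu(x)$ points of color $i$ to each atom $x$. These numbers are integers, so a minimum-cost flow finds such an assignment of cost $n_iW(\mu_i,\nu)$.
\end{proof}

\noindent\textbf{Basic Properties.} We use the following known facts.

\begin{property}[Cutting a flow]\label{p:cut}
Let $J$ be a flow and $\chi$ a Lipschitz function. Let $J[\chi]$ be the signed measure whose density on segment $e$, with respect to arc length, is $m_e$ times the derivative of $\chi$ along $e$. Define $\partial(\chi J)=\chi\,\partial J-J[\chi]$. This is linear in $\chi$ and additive in $J$. Integration by parts gives $\int\varphi\,d\,\partial(\chi J)=\sum_em_e\int_e\chi\,d\varphi$. Hence $\partial(\chi J)$ is balanced and
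\[
\Wn{\partial(\chi J)}\le\int|\chi|\,d\len_J .
\]
Moreover, $J[\chi]$ is concentrated on $\{\chi\ne0\}$, and $\|J[\chi]\|_1\le\operatorname{Lip}(\chi)\len_J(\{\chi\ne0\})$.
\end{property}

\begin{property}[Rademacher complexity]\label{p:rad}
For a bounded set $F\subseteq\R^s$, let $\Rad(F)=\mathbb E\sup_{f\in F}|\frac1s\sum_l\xi_lf_l|$, where the $\xi_l$ are independent uniform signs.
\begin{enumerate}
\item[(a)] $\Rad$ is subadditive under sums and unions of sets. It does not increase when fixed coordinates are set to zero. Taking linear combinations whose coefficients have absolute sum at most $M$ multiplies it by at most $M$.
\item[(b)] Let $\varphi_1,\dots,\varphi_s:\R^t\to\R$ be $M$-Lipschitz with $|\varphi_l(0)|\le M$. The vectors $(\varphi_l(f^1_l,\dots,f^t_l))_l$ with $f^1,\dots,f^t\in F$ have complexity $\Oh(tM)(\Rad(F)+s^{-1/2})$. This follows from the vector-contraction inequality \cite{Maurer}, applied to $\pm(\varphi_l-\varphi_l(0))$ and $F\cup\{0\}$.
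\item[(c)] $\Rad(F_1\cup\dots\cup F_M)\le\Oh(\sqrt{\log 2M})\max_i\Rad(F_i)$. This follows from the Kahane--Khintchine inequality for the moment of order $\log 2M$ \cite[Chapter~4]{LT}.
\item[(d)] Consider a bounded class of functions and $s$ independent samples from one distribution. Let $F$ be the set of vectors of sampled values. The expected largest difference between a sample mean and the true mean is at most $2\,\mathbb E\Rad(F)$ \cite[Chapter~6]{LT}.
\end{enumerate}
\end{property}

\begin{property}[Smoothing and acceleration]\label{p:acc}
If $h$ is convex and $L$-Lipschitz, its Moreau envelope $h^\tau(y)=\min_{y'}\{h(y')+\|y-y'\|_2^2/(2\tau)\}$ is convex and $L$-Lipschitz. Its gradient is $1/\tau$-Lipschitz, and $h-\tau L^2/2\le h^\tau\le h$.

Let $G$ be a convex function with $\Lambda$-Lipschitz gradient on a Euclidean space. Let $\hat y$ minimize $G$ on an affine subspace $\mathcal Y$, and let $\Pi$ be the orthogonal projection onto the direction space of $\mathcal Y$. There are universal numbers $\vartheta_m\in[0,1]$ such that the iteration
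\begin{equation}\label{eq:iter}
y^{m+1}=z^m-\Lambda^{-1}\Pi\nabla G(z^m),\qquad z^{m+1}=y^{m+1}+\vartheta_m(y^{m+1}-y^m),
\end{equation}
started at $z^0=y^0\in\mathcal Y$, satisfies $G(y^m)-G(\hat y)\le2\Lambda\|y^0-\hat y\|^2/(m+1)^2$ for $m\ge1$ \cite{Nesterov,BT}.
\end{property}

\begin{property}[Localization of electrical flows \cite{SRS}]\label{p:loc}
Consider a graph with $m\ge2$ oriented edges $e=(x_e,y_e)$ and conductances $\kappa_e>0$. Let $\Pi$ be the orthogonal projection of $\R^m$ onto $\{z:\sum_e\sqrt{\kappa_e}\,z_e(\delta_{y_e}-\delta_{x_e})=0\}$. Then the entrywise absolute value $|\Pi|$ has spectral norm $\Oh(\log^2m)$.
\end{property}

Schild, Rao, and Srivastava state this for the transfer impedance matrix $I-\Pi$, which changes the bound by at most one. Parallel edges are allowed, because splitting each edge into two edges of twice the conductance in series preserves the norm of $|\Pi|$.

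\section{Technical Overview}\label{sec:over}
By Observation~\ref{obs:bary}, the colors interact only through the measure $\nu$ that records the centers and the cluster sizes.

\medskip
\noindent\textbf{Gridding Phase.} We move all points to a set $X$ of $N=\Oh_\varepsilon(k\log n)$ locations, using the exponential grids of Har-Peled and Mazumdar~\cite{HM}.

\medskip
\noindent\textbf{Recursion Phase.} We separate the unknown centers by a sphere and guess the rounded flow of each color through a few portals. This phase adapts known ideas \cite{ARR,CA,WFW,KRS}. With $s\le N$ colors, it takes time $2^{s\,\mathrm{polylog}\,N}$.

\medskip
\noindent\textbf{Why Few Colors Suffice.} Write $a=\nu^*-\nu$ for a solution and $b=\mu_i-\nu^*$ for a color. We must show that $a$ cannot be tuned to a small sample of colors. For each $a$, we build a weighted graph from the flow of $a$ alone. We then express $\Wn{a+b}$, up to a small error, as a convex flow problem on this graph. The color enters only through local cost functions with a bounded number of variables.

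The flow of $b$ may be concentrated where the graph has little weight. In such places $a$ is negligible, and we absorb the fine structure of $b$ into a cost function at a coarser scale. The construction is modeled on the Calder\'on--Zygmund and Whitney decompositions \cite{Stein}.

\medskip
\noindent\textbf{Subpolynomial Sample Size.} In the analysis, we solve the flow problem by a first-order method, in the spirit of Sherman~\cite{Sherman}. Each step applies local nonlinear maps and then an electrical projection that is independent of the color. We bound the Rademacher complexity step by step, as one does for neural networks \cite{BM}. By Property~\ref{p:loc}, each step loses a polylogarithmic factor.

This is useful only if there are $o(\log N/\log\log N)$ steps. The graph has total weight $\Oh(\log N)$, and we show that it carries a near-optimal flow of bounded energy. Acceleration then reduces the number of steps to $\Oh_\varepsilon(\sqrt{\log N})$.

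\section{Algorithm}\label{sec:algo}
We assume that $\varepsilon$ is sufficiently small and aim for the ratio $1+\Oh(\varepsilon)$.

\medskip
\noindent\textbf{Guessing the Cost:} We have $\OPT=0$ exactly when $P$ occupies at most $k$ locations and each location is a fair cluster. We test this first. Otherwise, if $D$ is the largest diameter of an optimal cluster, then $D\le\OPT\le nD$. Since $D$ is a distance between input points, a list of $\Oh(n^2\log n)$ guesses contains a value $U\in[\OPT,2\OPT]$.

We also compute a constant-factor solution $S$ for ordinary $k$-median \cite{Arya}. Its cost $Z_S$ is at most $C_0\OPT$ for a constant $C_0$, and we discard all guesses below $Z_S/C_0$.

\medskip
\noindent\textbf{Gridding the Instance:} Around each center of $S$, take the balls of radii $U/n,2U/n,4U/n,\dots$ until the radius reaches $U+Z_S$. Choose an $(\varepsilon\rho/2)$-net of each ball of radius $\rho$, and let $X$ be the union of these nets. Then $N=|X|=\Oh_\varepsilon(k\log n)$, and we may assume $N\ge4$. Move every input point to its nearest point of $X$. From now on, $\mu_i$ and $\Phi$ refer to the moved points.

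\begin{lemma}\label{lem:grid}
For the correct guess $U$, moving the points changes the cost of every clustering by $\Oh(\varepsilon)\OPT$. Moreover, some admissible $\nu^*$ on $X$ has $n\Phi(\nu^*)\le(1+\Oh(\varepsilon))\OPT$.
\end{lemma}
\begin{proof}
A point at distance $D\le U+Z_S$ from $S$ is within $\varepsilon(D+U/n)$ of $X$. So the input points move by at most $\varepsilon(Z_S+U)$ in total. In an optimal solution, $\operatorname{dist}(\phi(p),S)\le\|p-\phi(p)\|_2+\operatorname{dist}(p,S)\le U+Z_S$. Moving its centers to $X$ therefore costs at most $\varepsilon(\OPT+Z_S+U)$. Merge coinciding centers and apply Observation~\ref{obs:bary}.
\end{proof}

\noindent\textbf{Recursive States:} Sample $i_1,\dots,i_s$ as in Theorem~\ref{thm:sample}. A \emph{state} $(\ell,M,\sigma)$ consists of a budget $\ell\ge1$, a nonnegative multiple $M$ of $1/g$, and signed measures $\sigma_1,\dots,\sigma_s$ on $X$, each of total mass $M$. A \emph{solution} is a nonnegative measure $\nu$ on $X$ of total mass $M$, with at most $\ell$ atoms whose masses are multiples of $1/g$. Its \emph{cost} is $\sum_l\Wn{\sigma_l-\nu}$. The root state has $\ell=\min\{k,N\}$, $M=1$, and $\sigma_l=\mu_{i_l}$. We use the parameters
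\[
\beta=1-\frac1{2\cdot9^d},\qquad h=\lceil\log_{1/\beta}N\rceil,\qquad \gamma=\frac\varepsilon{8h},
\]
\[
t_0=(1+1/\gamma)^d,\qquad Z_0=\frac{20sU}n,\qquad \theta=\frac{\varepsilon Z_0}{6st_0N}.
\]

\noindent\textbf{Splitting a State:} A \emph{split} consists of the following choices.
\begin{itemize}
\item Two points $x,x'\in X$ at distance $L>0$, and a set $Y=X\cap B(x,\rho)$ with $\rho\in[L/4,L/2]$. Put $\zeta=\theta/L$. Let $T\ni x$ be a greedily chosen maximal $\gamma L$-separated subset of $Y$. Its points are the \emph{portals}, and $|T|\le t_0$ by a volume argument.
\item Integer budgets $\ell_\inn,\ell_\out\in[1,\beta\ell]$ with $\ell_\inn+\ell_\out\le\ell$.
\item A multiple $M_\inn\in[0,M]$ of $\lceil g\zeta\rceil/g$ with $|M_\inn-\sigma_1(Y)|\le25Z_0/L$.
\item For each $l$, a signed measure $\pi_l$ on $T$ with $\sigma_l(Y)+\pi_l(T)=M_\inn$. Its values on $T\setminus\{x\}$ are multiples of $\zeta$ of absolute value at most $25Z_0/L$.
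\end{itemize}
The two children are $(\ell_\inn,M_\inn,(\sigma_l|_Y+\pi_l)_l)$ and $(\ell_\out,M-M_\inn,(\sigma_l|_{X\setminus Y}-\pi_l)_l)$. The sum of solutions of the children is a solution of the parent. By the triangle inequality, its cost is at most the sum of their costs.

\begin{lemma}\label{lem:split}
Suppose a state has a solution $\nu$ with at least two atoms and cost $Z\le6Z_0$. Then the children of some split have solutions of total cost at most $(1+8\gamma)Z+\varepsilon Z_0/N$.
\end{lemma}
\begin{proof}
Let $\nu$ have $\ell'$ atoms. For an atom $x$, let $L(x)>0$ be the least radius of a ball around $x$ with more than $\ell'/2$ atoms. Let $x_0$ minimize $L(\cdot)$. The atoms in $B(x_0,L(x_0))$ are covered by at most $9^d$ balls of radius $L(x_0)/4$ centered at atoms. One of these balls, with center $x$, has more than $\ell'/(2\cdot9^d)$ atoms. Put $L=L(x)\ge L(x_0)$, and let $x'$ be an atom at distance $L$ from $x$. For every $\rho\in[L/4,L/2]$, both $Y$ and $X\setminus Y$ contain between $1$ and $\beta\ell'$ atoms. We take these two numbers as the budgets.

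Take an optimal flow for each $\sigma_l-\nu$. For uniformly random $\rho$, a segment of length $D$ has exactly one endpoint in $Y$ with probability at most $4D/L$. Fix $\rho$ so that such segments have total weight at most $4Z/L$, summed over all $l$. Bend each of them at the portal nearest to its endpoint in $Y$. This adds at most $2\gamma L$ to its length. Separating the segments with both endpoints in $Y$ from the others gives signed measures $\pi_l^*$ on $T$ with $\sigma_l(Y)+\pi_l^*(T)=\nu(Y)$, $\sum_l\|\pi_l^*\|_1\le24Z_0/L$, and
\[
\sum_l\Bigl(\Wn{(\sigma_l-\nu)|_Y+\pi_l^*}+\Wn{(\sigma_l-\nu)|_{X\setminus Y}-\pi_l^*}\Bigr)\le(1+8\gamma)Z.
\]

Round $\nu(Y)$ down to a multiple $M_\inn$ of $\lceil g\zeta\rceil/g$. Both numbers are multiples of $1/g$, so they differ by less than $\zeta$. Move this difference, in units of $1/g$, from atoms in $Y$ to $x'$. Round the values of $\pi_l^*$ on $T\setminus\{x\}$ toward zero to multiples of $\zeta$, and set the value at $x$ as required. These choices form a split.

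Each of the $2s$ measures in the display changes by a balanced measure of total variation at most $3t_0\zeta$, supported in $B(x,L)$. So the cost increases by at most $6st_0\zeta L=\varepsilon Z_0/N$.
\end{proof}

\begin{algorithm}[H]
\caption{Exactly Fair Euclidean $k$-Median}
\begin{algorithmic}[1]
\STATE If $\OPT=0$, return the clustering by locations.
\FOR{each guess $U$}
\STATE Build $X$, move the points to $X$, and sample $s$ colors.
\STATE Let $\nu$ be the output of \textsc{Solve} on the root state.
\STATE Assign the original points of all $c$ colors to $\nu$ by Observation~\ref{obs:bary}.
\ENDFOR
\STATE \textbf{return} the cheapest clustering found.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{\textsc{Solve}$(\ell,M,\sigma)$}
\begin{algorithmic}[1]
\STATE Start with the candidates $M\delta_x$ for $x\in X$.
\FOR{each split of the state}
\STATE Solve both children, and add the sum of their outputs to the candidates.
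\ENDFOR
\STATE \textbf{return} the cheapest candidate.
\end{algorithmic}
\end{algorithm}

\section{Correctness}\label{sec:correct}
We first show that the recursion nearly solves the sampled instance. Most of this section then proves that the sample represents all colors.

\medskip
\noindent\textbf{The Recursion.}
\begin{lemma}\label{lem:rec}
If the root has a solution of cost $Z\le Z_0$, then \textsc{Solve} returns a solution of cost at most $Z+5\varepsilon Z_0$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:split} level by level until every solution has at most one atom. The budgets allow at most $h$ levels and $N$ splits in total. At every stage, the total cost is thus at most
\[
(1+8\gamma)^h(Z+\varepsilon Z_0)\le e^\varepsilon(Z+\varepsilon Z_0)\le Z+5\varepsilon Z_0\le6Z_0.
\]
So the lemma remains applicable. The solutions at the leaves are initial candidates. By induction, each call returns a solution that costs no more than the leaves below it.
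\end{proof}

\noindent\textbf{The Key Estimate.} We begin with measures on an integer grid.

\begin{lemma}\label{lem:key}
Let $H\ge2$ be an integer, and let $\eta\le1/2$ be a power of two. Let $\mathcal B$ be the set of balanced measures on $\{0,\dots,2^H\}^d$ of transport norm at most one. For all $b_1,\dots,b_s\in\mathcal B$,
\[
\Rad\bigl\{(\Wn{a+b_l})_{l\le s}:a\in\mathcal B\bigr\}\le\Oh(\eta)+H^{\Oh_\eta(\sqrt H)}s^{-1/2}.
\]
\end{lemma}

The proof uses four claims. Fix one optimal flow for every balanced measure on the grid. For $a,b\in\mathcal B$, let $A$, $B$, and $C$ be the flows of $a$, $b$, and $-(a+b)$. Their union $V$, taken without cancellation, has $\partial V=0$ and length at most $4$. It lies in $K=[0,2^H]^d$.

\medskip
\noindent\textbf{Boxes and Weights.} A \emph{box} of level $j\in\{0,\dots,H+4\}$ is an open cube $Q=v+(-2^j,2^j)^d$ that meets $K$, where $v\in2^j\Z^d$. Throughout, $j$ and $v$ denote the level and center of the box $Q$ at hand. The cube $3Q$ has the same center and three times the side.

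Let $w_Q$ be the least power of two that is at least $\len_A(3Q)+2^{(j-H)d}$. On each level these weights sum to $\Oh(1)$. Let $\mathcal Q$ be the set of boxes of level less than $H$. For $Q\in\mathcal Q$, let $\omega_Q$ be the largest weight of a box of level $j+5$ that meets $Q$. All these weights depend only on $a$, and
\begin{equation}\label{eq:weights}
\omega_Q\ge\max\{\len_A(Q),2^{-Hd}\},\qquad\sum_{Q\in\mathcal Q}\omega_Q=\Oh(H).
\end{equation}

Call a box \emph{heavy} if $\len_B(Q)>w_Q/\eta$. Call it \emph{crowded} if $\len_C(Q)>(\len_A(3Q)+\len_B(3Q))/\eta$. A box of level at least $H$ is neither, since it has $w_Q\ge1$ and $3Q\supseteq K$, and since $\Wn{a+b}\le\Wn a+\Wn b$. Let $\Omega$ and $\Omega'$ be the unions of the heavy boxes and of the crowded boxes. Define
\[
r(x)=\max\Bigl\{1,\ \max_{Q\text{ heavy}}\bigl(2^j-\|x-v\|_\infty\bigr)\Bigr\}.
\]
Define $r'$ in the same way from the boxes that are heavy or crowded. Both functions are $1$-Lipschitz, and $1\le r\le r'\le2^{H-1}$. We have $r=1$ outside $\Omega$, and $r'=r$ outside $\Omega'$.

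Put $\tent(t)=\max\{0,1-|t|\}$. For $Q\in\mathcal Q$, let
\[
\chi_Q(x)=\tent(\log r(x)-j)\prod_{i=1}^d\tent\bigl((x_i-v_i)/2^j\bigr).
\]
Define $\chi'_Q$ with $r'$ in place of $r$, and $\psi_Q$ with the constant $1$ in place of $r$. In particular, $\psi_Q=0$ for $j\ge1$. Each of the three families sums to one on $K$, and at most $2^{d+1}$ of its members are nonzero at any point. The functions for $Q$ vanish outside $Q$ and are $\Oh(2^{-j})$-Lipschitz.

\begin{claim}\label{c:load}
We have $\len_A(\Omega)\le\eta$ and $\len_A(\Omega')+\len_B(\Omega')\le2\eta$. If $\chi_Q$ is nonzero somewhere on $K$, then $\len_B(Q)\le\omega_Q/\eta$. If $\chi'_Q$ is nonzero somewhere on $K$, then $\len_V(Q)\le4\omega_Q/\eta^2$.
\end{claim}
\begin{proof}
Choose disjoint heavy boxes greedily in order of decreasing size. Their triples cover $\Omega$, so $\len_A(\Omega)\le\sum w_Q\le\eta\sum\len_B(Q)\le\eta$. The same argument for crowded boxes gives the second bound, as $C$ has length at most $2$.

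Suppose $\chi_Q(x)\ne0$ with $x\in K$. Then $r(x)<2^{j+1}$. For $i\in\{j+2,j+5\}$, let $Q_i$ be a box of level $i$ whose center is within $\ell_\infty$-distance $2^{i-1}$ of $x$. It is not heavy, since otherwise $r(x)\ge2^{i-1}$. Also $Q\subseteq Q_{j+2}$ and $3Q_{j+2}\subseteq Q_{j+5}$. Hence
\[
\len_A(Q_{j+5})\le\omega_Q,\qquad\len_B(Q)\le\len_B(Q_{j+5})\le\omega_Q/\eta.
\]
If $\chi'_Q(x)\ne0$, then $r(x)\le r'(x)<2^{j+1}$. So the same bounds hold, and in addition $Q_{j+2}$ is not crowded. This gives $\len_C(Q)\le2\omega_Q/\eta^2$.
\end{proof}

\noindent\textbf{A Flow Problem with Local Costs.} For $Q\in\mathcal Q$, let $T_Q$ consist of the points of $\eta2^{j-1}\Z^d$ within $\ell_\infty$-distance $2^{j+1}$ of $v$. Join $v$ to each other point of $T_Q$. Every such star has the same number $t=\Oh_\eta(1)$ of edges. Together the stars form a multigraph with edge set $E$, which is independent of $a$ and $b$.

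For $y\in\R^E$, let $y_Q\in\R^t$ be its part on the star of $Q$. We give $\R^E$ the Euclidean norm $\|y\|_\omega^2=\sum_Q\omega_Q\|y_Q\|_2^2$. Define
\[
u_Q(y_Q)=\omega_Q2^{-j}\sum_{x\in T_Q\setminus\{v\}}y_{Q,x}(\delta_x-\delta_v),\qquad
\mathcal Y=\Bigl\{y:\sum_Qu_Q(y_Q)=a\Bigr\}.
\]
The norm and the affine space $\mathcal Y$ depend only on $a$. The measure $b$ enters through
\[
b_Q=\partial(\chi_QB),\qquad h_Q(y_Q)=\frac{\Wn{b_Q+u_Q(y_Q)}}{\omega_Q},\qquad G(y)=\sum_Q\omega_Qh_Q(y_Q).
\]
Each $h_Q$ is nonnegative, convex, and $2\sqrt{dt}$-Lipschitz. By Property~\ref{p:cut} and Claim~\ref{c:load}, $h_Q(0)\le1/\eta$.

The \emph{label} of $Q$ consists of $Q$ and the weights $w$ of all boxes of level at least $j$ that meet $Q$. There are $\Oh(H)$ such boxes, each with $\Oh(H)$ possible weights. So only $2^{\Oh(H\log H)}$ labels occur as $a$ and $Q$ vary. A box of lower level contributes at most $2^{j-1}$ to $r$ and cannot affect $\chi_Q$. Therefore \emph{the function $h_Q$ is determined by $b$ and the label of $Q$}.

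\begin{claim}\label{c:prog}
Every $y\in\mathcal Y$ has $G(y)\ge\Wn{a+b}$. Some $y^*\in\mathcal Y$ has $G(y^*)\le\Wn{a+b}+\Oh(\eta)$ and $\|y^*\|_\omega^2=\Oh(\eta^{-2})$.
\end{claim}
\begin{proof}
The first statement is the triangle inequality, since $\sum_Qb_Q=b$. For the second, consider the balanced measures
\[
a_Q=\partial(\psi_QA),\qquad e_Q=-\partial(\chi'_QV)=V[\chi'_Q].
\]
They satisfy $\sum_Qa_Q=a$ and $\sum_Qe_Q=0$. Moreover,
\[
b_Q+a_Q+e_Q=\partial\bigl((\chi_Q-\chi'_Q)B\bigr)+\partial\bigl((\psi_Q-\chi'_Q)A\bigr)-\partial(\chi'_QC).
\]
We have $\chi_Q=\chi'_Q$ outside $\Omega'$, and $\psi_Q=\chi'_Q$ outside $\Omega\cup\Omega'$. Property~\ref{p:cut} and Claim~\ref{c:load} give
\begin{equation}\label{eq:sum}
\sum_Q\Wn{b_Q+a_Q+e_Q}\le2\len_B(\Omega')+2\len_A(\Omega\cup\Omega')+\len_C(K)\le\Wn{a+b}+\Oh(\eta).
\end{equation}

Next we bound the total variations. Property~\ref{p:cut} gives $2^j\|e_Q\|_1=\Oh(\len_V(\{\chi'_Q\ne0\}))$. For $j=0$, we have $a_Q=a(v)\delta_v-A[\psi_Q]$, because $a$ is supported on integer points. As $a_Q$ is balanced, $\|a_Q\|_1\le2\|A[\psi_Q]\|_1=\Oh(\len_A(Q))$. Put $m_Q=2^j(\|a_Q\|_1+\|e_Q\|_1)$. By Claim~\ref{c:load}, \eqref{eq:weights}, and bounded overlap,
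\begin{equation}\label{eq:mass}
m_Q=\Oh(\omega_Q/\eta^2),\qquad\sum_Qm_Q=\Oh(1).
\end{equation}

It remains to move these measures to the stars. Move the mass of $a_Q$ by rounding coordinates down to multiples of $\eta$. Move the mass of $e_Q$ at $x$ by rounding coordinates down to multiples of $\eta2^{\lfloor\log r'(x)\rfloor}$. Where $\chi'_Q\ne0$, we have $\lfloor\log r'\rfloor\in\{j-1,j\}$. Thus all mass lands in $T_Q$ and moves by $\Oh(\eta2^j)$. Neither map depends on $Q$, and the first fixes integer points. So the moved measures still sum to $a$ and to $0$, respectively.

Write the sum of the two moved measures for $Q$ as $u_Q(y^*_Q)$. Then $y^*\in\mathcal Y$. By \eqref{eq:mass}, the moves add $\Oh(\eta)$ to \eqref{eq:sum}. Finally, $\|y^*_Q\|_2\le m_Q/\omega_Q$, so $\|y^*\|_\omega^2\le\sum_Qm_Q^2/\omega_Q=\Oh(\eta^{-2})$.
\end{proof}

\noindent\textbf{Solving the Flow Problem in Few Steps.} Put $\tau=\eta/(tH)$ and $\Lambda=1/\tau+1=\Oh_\eta(H)$. Define
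\[
\widetilde h_Q(y_Q)=h_Q^\tau(y_Q)+\eta^3\|y_Q\|_2^2,\qquad\widetilde G(y)=\sum_Q\omega_Q\widetilde h_Q(y_Q).
\]
With respect to $\|\cdot\|_\omega$, the gradient of $\widetilde G$ is $(\nabla\widetilde h_Q(y_Q))_Q$, and it is $\Lambda$-Lipschitz. Let $y^0$ be the point of least norm in $\mathcal Y$, and let $\Pi$ be the orthogonal projection onto the direction space of $\mathcal Y$. Both depend only on $a$. Run the iteration \eqref{eq:iter} for $\widetilde G$ from $y^0$.

\begin{claim}\label{c:steps}
There is $R=\Oh_\eta(\sqrt H)$, independent of $a$ and $b$, with $0\le G(y^R)-\Wn{a+b}\le\Oh(\eta)$.
\end{claim}
\begin{proof}
Property~\ref{p:acc} and \eqref{eq:weights} give $G(y)-\Oh(\eta)\le\widetilde G(y)\le G(y)+\eta^3\|y\|_\omega^2$. Let $\hat y$ minimize $\widetilde G$ on $\mathcal Y$. By Claim~\ref{c:prog},
\[
\eta^3\|\hat y\|_\omega^2\le\widetilde G(\hat y)\le\widetilde G(y^*)\le\Wn{a+b}+\Oh(\eta).
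\]
Hence $\|\hat y-y^0\|_\omega\le\|\hat y\|_\omega=\Oh_\eta(1)$. By Property~\ref{p:acc}, $R=\Oh_\eta(\sqrt\Lambda)$ steps give $\widetilde G(y^R)\le\widetilde G(\hat y)+\eta$. This proves the upper bound. The lower bound holds because $y^R\in\mathcal Y$.
\end{proof}

The rows of $\Pi$ may have large absolute sums. We correct this by rescaling the coordinates.

\begin{claim}\label{c:scale}
There is a vector $p\in\R^E$, depending only on $a$, whose entries on the star of $Q$ all equal a power of two $p_Q$, such that
\[
p_e\ge1+|y^0_e|,\qquad\sum_{e'}|\Pi_{ee'}|\,p_{e'}\le\Oh_\eta(H^2)\,p_e,\qquad\|p\|_\omega=\Oh_\eta(\sqrt H).
\]
\end{claim}
\begin{proof}
Multiply the coordinates on the star of $Q$ by $\sqrt{\omega_Q}$. This turns $\|\cdot\|_\omega$ into the standard norm. It turns $\Pi$ into the projection of Property~\ref{p:loc}, with conductance $\omega_Q4^{-j}$ on that star. Since $\log|E|=\Oh_\eta(H)$, the operator norm of $|\Pi|$ with respect to $\|\cdot\|_\omega$ is $\Oh_\eta(H^2)$.

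Let $\Sigma$ be the operator that replaces each entry by the sum over its star. It has norm $t$. Choose $\Gamma=\Oh_\eta(H^2)$ at least twice the norm of $\Sigma|\Pi|$, and set
\[
\tilde p=\sum_{m\ge0}\bigl(\Sigma|\Pi|/\Gamma\bigr)^m\,\Sigma(\mathbf 1+|y^0|).
\]
This vector is constant on stars and is at least $\mathbf 1+|y^0|$. Entrywise, $|\Pi|\tilde p\le\Sigma|\Pi|\tilde p\le\Gamma\tilde p$. Its norm is at most $2t(\|\mathbf 1\|_\omega+\|y^*\|_\omega)=\Oh_\eta(\sqrt H)$. Round its entries up to powers of two.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Let $y^m(a,b)$ and $z^m(a,b)$ be the iterates for the pair $(a,b)$. Let $F_m\subseteq\R^s$ consist of the vectors
\[
\bigl(y^m_e(a,b_l)/p_e(a)\bigr)_{l\le s}\quad\text{and}\quad\bigl(z^m_e(a,b_l)/p_e(a)\bigr)_{l\le s}
\qquad(a\in\mathcal B,\ e\in E).
\]
Put $\varrho_m=\Rad(F_m)+s^{-1/2}$. The vectors in $F_0$ are constant in $l$, with entries in $[-1,1]$. So $\varrho_0\le2s^{-1/2}$.

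By \eqref{eq:weights} and Claim~\ref{c:scale}, $1\le p_Q\le2^{\Oh_\eta(H)}$. Extend the label of $Q$ by $p_Q$ and by an edge $e$ of its star. There are $2^{\Oh_\eta(H\log H)}$ extended labels. For a fixed extended label, let $\widetilde h_{Q,l}$ be the function $\widetilde h_Q$ for $b=b_l$, and define
\[
\varphi_l(f)=\bigl(\nabla\widetilde h_{Q,l}(p_Qf)\bigr)_e/p_Q\qquad(f\in\R^t).
\]
This function has no further dependence on $a$. It is $\Lambda$-Lipschitz, and $|\varphi_l(0)|=\Oh_\eta(1)$. Let $F'_m$ consist of the vectors
\[
\Bigl(\bigl(\nabla\widetilde h_{Q,l}(z^m_Q(a,b_l))\bigr)_e/p_Q(a)\Bigr)_{l\le s}
\]
over all $a$, all $Q$, and all edges $e$ in the star of $Q$. Apply Property~\ref{p:rad}(b) to each extended label and Property~\ref{p:rad}(c) to their union. This gives $\Rad(F'_m)\le\Oh_\eta(H^2)\varrho_m$.

Now consider coordinate $e$ of $\Pi\nabla\widetilde G(z^m)$, divided by $p_e$, as a vector indexed by $l$. It is a linear combination of members of $F'_m$ with coefficients $\Pi_{ee'}p_{e'}/p_e$. These coefficients do not depend on $l$, and their absolute sum is $\Oh_\eta(H^2)$ by Claim~\ref{c:scale}. By \eqref{eq:iter} and Property~\ref{p:rad}(a), we get $\varrho_{m+1}\le\Oh_\eta(H^4)\varrho_m$. Therefore
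\[
\varrho_R\le H^{\Oh_\eta(\sqrt H)}s^{-1/2}.
\]

Finally, write $G(y^R)=\sum_Q\omega_Qp_Q\cdot h_Q(y^R_Q)/p_Q$. Use the preceding argument with $\varphi_l(f)=h_{Q,l}(p_Qf)/p_Q$. It shows that the terms $h_Q(y^R_Q)/p_Q$ form a set of complexity $\Oh_\eta(H)\varrho_R$. Their coefficients do not depend on $l$ and sum to at most $\|\mathbf 1\|_\omega\|p\|_\omega=\Oh_\eta(H)$. So the values $G(y^R)$ have complexity $\Oh_\eta(H^2)\varrho_R$. By Claim~\ref{c:steps}, replacing them by $\Wn{a+b_l}$ adds $\Oh(\eta)$.
\end{proof}

\noindent\textbf{Removing the Dependence on the Spread.} The distances in $X$ may range over many more than $\log N$ scales. We use the standard device of cutting the scales into bands and averaging over the position of the cuts.

\begin{lemma}\label{lem:spread}
Let $X\subseteq\R^d$ have $N\ge4$ points, and let $\eta\le1/2$ be a power of two. For some $H=\Oh_\eta(\log N)$, there is a linear map $\Psi$ from balanced measures on $X$ to balanced measures on $\{0,\dots,2^H\}^d$ such that $\Wn{\Psi b}=(1\pm\Oh(\eta))\Wn b$ for all $b$.
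\end{lemma}
\begin{proof}
Put $q=dN^2$ and $m=1/\eta$, and fix an order on $X$. For $i\in\Z$, take a uniformly shifted grid of side $q^i$. Condition on the event that it separates no pair of $X$ at distance at most $q^{i-1}$. This event has probability at least $1/2$. So a pair at distance $D$ is separated with conditional probability at most $2dD/q^i$.

Map each point to the first point of $X$ in its cell, called its \emph{representative}. Let $\mathsf P_i$ be the expectation of the induced linear map on measures. It moves mass by at most $\sqrt d\,q^i$. For $b=\delta_x-\delta_y$ with $\|x-y\|_2=D$, we have
\begin{equation}\label{eq:dipole}
\Wn{\mathsf P_ib}\le\min\{D+2\sqrt d\,q^i,\ \Oh(D)\},\qquad \mathsf P_ib=0\ \text{ if }D\le q^{i-1}.
\end{equation}

Join points of $X$ at distance at most $\sqrt d\,q^{i+m}$. For each connected component $Y$, the measure $\mathsf D_{i,Y}b=(\mathsf P_i-\mathsf P_{i+m})(b|_Y)$ is balanced and supported in $Y$. If $b$ is balanced, then $\mathsf P_ib=b$ for very small $i$ and $\mathsf P_ib=0$ for very large $i$. Hence $\sum_{i,Y}\mathsf D_{i,Y}b=mb$. This gives the first inequality in
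\begin{equation}\label{eq:bands}
m\Wn b\le\sum_{i,Y}\Wn{\mathsf D_{i,Y}b}\le(m+\Oh(1))\Wn b.
\end{equation}
By decomposing an optimal flow into segments, it suffices to prove the second for $b=\delta_x-\delta_y$. Let $q^{i_0}<D\le q^{i_0+1}$. An index $i\le i_0-m$ contributes at most $4\sqrt d\,q^{i+m}$, and these terms sum to $\Oh(D)$. For larger $i$, the points $x$ and $y$ lie in one component, so the contribution is at most $\Wn{\mathsf P_ib}+\Wn{\mathsf P_{i+m}b}$. By \eqref{eq:dipole}, the terms $\Wn{\mathsf P_ib}$ with $i_0-m<i\le i_0$ sum to at most $mD+\Oh(D)$. The term $\Wn{\mathsf P_{i_0+1}b}=\Oh(D)$ occurs twice, and all other terms vanish. This proves \eqref{eq:bands}.

If no distance in $X$ lies in $(q^{i-1},\sqrt d\,q^{i+m}]$, then $\mathsf P_i=\mathsf P_{i+m}$. So only $\Oh(mN^3)$ of the maps $\mathsf D_{i,Y}$ are nonzero. Of two points within distance $q^{i-1}$, the later one is never a representative at scale $i$ or $i+m$. Thus the image of $\mathsf D_{i,Y}$ is supported on a fixed set with minimum distance above $q^{i-1}$ and diameter at most $N\sqrt d\,q^{i+m}$.

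Round this set to a grid of side $\eta q^{i-1}/(2\sqrt d)$. This changes its distances, and hence transport norms on it, by a factor $1\pm\eta$. Divide lengths by the grid side and multiply masses by it, which preserves the norm. The result lies in an integer cube of side $N^{\Oh_\eta(1)}$.

Place these cubes in a row, with gaps larger than all their diameters. The norm of a sum of balanced measures, one in each cube, is then the sum of their norms. Indeed, optimal test functions on the cubes, each shifted to have minimum zero, together form a $1$-Lipschitz function. Let $\Psi b$ be $1/m$ times the sum of the placed measures. The lemma follows from \eqref{eq:bands}.
\end{proof}

\noindent\textbf{The Sample Represents All Colors.}
\begin{proof}[Proof of Theorem~\ref{thm:sample}]
Let $\eta$ be a power of two that is small compared with $\varepsilon$. Apply Lemmas~\ref{lem:key} and~\ref{lem:spread} with accuracy $\eta^2$, using $\Psi/2$ to map into $\mathcal B$. For balanced $b_1,\dots,b_s$ on $X$ of norm at most one, we obtain
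\begin{equation}\label{eq:radX}
\Rad\bigl\{(\Wn{a+b_l})_l:\ a\text{ balanced on }X,\ \Wn a\le1\bigr\}\le\Oh(\eta^2)+\Xi s^{-1/2},
\end{equation}
where $1\le\Xi=2^{\Oh_\eta(\sqrt{\log N}\log\log N)}$. Take $s=\lceil\Xi^2/\eta^4\rceil$.

Put $\rho=\Phi(\nu^*)$ and $d_i=W(\mu_i,\nu^*)$, so that $d_i$ has mean $\rho$. If $\rho=0$, then $\widehat\Phi=\Phi$. Otherwise, for each $\nu$ put $D=W(\nu,\nu^*)$ and
\[
f_\nu(i)=\frac{W(\mu_i,\nu)-d_i}{\rho+D}\in[-1,1].
\]
We bound the expected Rademacher complexity of these functions on the sample in two parts.

If $D>\rho/\eta$, then $f_\nu(i)$ is within $2\eta d_i/\rho$ of the constant $D/(\rho+D)$. These functions contribute at most $2\eta+s^{-1/2}$.

Now let $D\le\rho/\eta$. By Markov's inequality, the sampled indices with $d_i>\rho/\eta$ contribute at most $\eta$ in expectation. For the other indices, put $a=\eta(\nu^*-\nu)/\rho$ and $b_i=\eta(\mu_i-\nu^*)/\rho$. Both have norm at most one, and
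\[
f_\nu(i)=\frac{\rho}{\rho+D}\cdot\frac{\Wn{a+b_i}-\Wn{b_i}}{\eta}.
\]
By \eqref{eq:radX} and Property~\ref{p:rad}(a), they contribute at most $\eta^{-1}(\Oh(\eta^2)+(\Xi+1)s^{-1/2})=\Oh(\eta)$.

Apply Property~\ref{p:rad}(d) and Markov's inequality. With probability at least $9/10$, the sample mean of every $f_\nu$ is within $\Oh(\eta)$ of its true mean. The triangle inequality gives $\rho+D\le2\Phi(\nu^*)+\Phi(\nu)$, and the theorem follows.
\end{proof}

\begin{proof}[Proof of the approximation guarantee in Theorem~\ref{thm:main}]
Every solution of the root state is admissible. So the output is always exactly fair and has at most $k$ centers.

Consider the correct guess $U$ and the measure $\nu^*$ of Lemma~\ref{lem:grid}, which is fixed before the sample is drawn. For small $\varepsilon$, we have $\Phi(\nu^*)\le2U/n$. With probability at least $4/5$, the conclusion of Theorem~\ref{thm:sample} holds and $\widehat\Phi(\nu^*)\le10\Phi(\nu^*)$. Then $\nu^*$ is a root solution of cost $s\widehat\Phi(\nu^*)\le Z_0$.

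By Lemma~\ref{lem:rec}, the returned measure $\nu$ has $\widehat\Phi(\nu)\le\widehat\Phi(\nu^*)+100\varepsilon U/n$. Therefore
\[
(1-\varepsilon)\Phi(\nu)\le(1+\varepsilon)\Phi(\nu^*)+100\varepsilon U/n.
\]
By Observation~\ref{obs:bary} and Lemma~\ref{lem:grid}, the clustering of the original points costs at most $(1+\Oh(\varepsilon))\OPT$. Rescaling $\varepsilon$ completes the proof.
\end{proof}

\section{Runtime Analysis}\label{sec:time}
\noindent\textbf{Preprocessing and Assignment.} There are $\Oh(n^2\log n)$ guesses. Computing $S$, building $X$, and solving the $c\le n$ assignment problems take polynomial time. The constructions of Section~\ref{sec:correct} are used only in the analysis.

\medskip
\noindent\textbf{Splits.} There are at most $N^5$ choices of $x,x',Y$ and the two budgets. A split also chooses at most $st_0$ rounded numbers. Each has $\Oh(Z_0/\theta)=\Oh_\varepsilon(st_0N)$ possible values, and $t_0=\Oh_\varepsilon(\log^dN)$. Every candidate is evaluated by $s$ minimum-cost flows on $N$ points.

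\medskip
\noindent\textbf{Total Time.} The recursion has depth $h=\Oh(\log N)$. The logarithm of its running time is therefore
\[
\Oh_\varepsilon\bigl(s\log^{d+1}N\,\log(sN)\bigr)=2^{\Oh_\varepsilon(\sqrt{\log N}\,\log\log N)}.
\]
Recall that $N=\Oh_\varepsilon(k\log n)$. If $k\ge\log n$, then $N=\Oh_\varepsilon(k^2)$, and we obtain the exponent stated in Theorem~\ref{thm:main}. Otherwise $N=\Oh_\varepsilon(\log^2n)$, so the expression is $(\log n)^{o(1)}$ and the recursion takes time $\Oh_\varepsilon(n)$. This proves the time bound in Theorem~\ref{thm:main}.

\section{Conclusion}\label{sec:conc}
For exactly fair $k$-median with disjoint colors in fixed dimension, a small random sample of the colors determines nearly optimal centers and cluster sizes. Combined with a separator recursion, this gives an approximation scheme with running time $2^{k^{o(1)}}n^{\Oh(1)}$, no fairness violation, and no restriction on the number of colors.

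We do not know whether a polylogarithmic sample suffices. If it does, the same algorithm runs in quasi-polynomial time. Our proof uses that $W$ comes from a norm and that the colors decouple once $\nu$ is fixed. The first fact fails for $k$-means and the second fails for general intervals $[\alpha_i,\beta_i]$, so we leave these cases open.

\section{AI-Assisted Preparation}
This manuscript, including its proofs, was written by Claude, an AI system developed by Anthropic. It has not been checked by a human referee or a proof assistant.

\end{document}
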